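# A converse to the subdifferential formula for composed convex functions in Banach spaces without $c_0$

Claude

*Autonomous unpublished manuscript*

**Key words** Conjugate functions, constraint qualifications, subdifferentials, duality gap, strong CHIP, copies of $c_0$

**MSC (2020)** Primary: 46N10; Secondary: 46B20, 49N15, 90C25

Boţ, Grad and Wanka characterized the formula for the conjugate of a composed convex function $f+g\circ h$ by a closedness condition and deduced from it the formula for the subdifferential. We determine how far the last implication can be reversed. Let $f+g\circ h$ be lower-semicontinuous on a Banach space $X$ and let $h$ take its values in a metrizable locally convex space. If $X$ contains no copy of $c_0$, the subdifferential formula alone implies the conjugate formula, with infimum in place of minimum, on the norm interior of the domain of the conjugate. This fails in every Banach space containing $c_0$. The infimum is attained there for all such data if and only if $X$ is reflexive. The proof rests on a covering theorem for ranges of subdifferentials, which extends a theorem of Fonf from unit balls to convex functions.

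## 1 Introduction

Consider $\varphi=f+g\circ h$, where $f$ and $g$ are convex, $g$ is increasing with respect to a closed convex cone $K$, and $h:X\to Y^\bullet$ is $K$-convex. The two basic calculus rules for $\varphi$ are

$$\varphi^*(p)=\min_{\lambda\in K^*}\big\{g^*(\lambda)+(f+(\lambda h))^*(p)\big\},\tag{1.1}$$

$$\partial\varphi(x)=\bigcup_{\lambda\in\partial g(h(x))}\partial(f+(\lambda h))(x).\tag{1.2}$$

The main theorem of Boţ, Grad and Wanka [5, Theorem 3.3] says that (1.1) holds for all $p$ if and only if a closedness condition $(CQ)$ is satisfied, and that $(CQ)$ implies (1.2) on $\operatorname{dom}\varphi$. Later work characterized, through semicontinuity conditions and $\varepsilon$-subdifferentials, the version without attainment,

$$\varphi^*(p)=\inf_{\lambda\in K^*}\big\{g^*(\lambda)+(f+(\lambda h))^*(p)\big\};\tag{1.3}$$

see [4] and, for sums, [2]. Recent finite dimensional developments can be found in [14] and [15].

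Less is known about what (1.2) says about the conjugate. For sums, Burachik and Jeyakumar [7] proved that (1.2) is equivalent to the closedness condition when the functions are sublinear. Ernst and Théra [11] settled the corresponding question for indicator functions in Euclidean spaces. In a Banach space, the Brøndsted–Rockafellar theorem leads from (1.2) to (1.3) with the right-hand side replaced by its norm lower-semicontinuous hull; the closest work here is that of Correa, Hantoute and Jourani [9]. Such a hull does not exclude a duality gap. The difficulty is that (1.2) concerns only those $p$ for which $\varphi-p$ has a minimizer, and in a nonreflexive space these may form a set of the first category.

We remove the hull. Suppose that $X$ is a Banach space, $Y$ is metrizable and $\varphi$ is lower-semicontinuous. We prove that (1.2) implies (1.3) on $\operatorname{int}\operatorname{dom}\varphi^*$ whenever $X$ contains no copy of $c_0$. This covers, for instance, all spaces $L^1(\mu)$. The implication fails in every other Banach space, and the corresponding implication for (1.1) characterizes reflexivity. Boundary points of $\operatorname{dom}\varphi^*$ must be excluded even when $X=\mathbb R$.

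The main tool is Proposition 3.2. For the indicator function of the unit ball, its version for symmetric sets is due to Fonf [12]; see also Elton [10]. From their work comes the idea of summing almost flat directions and looking at a point where a maximum is reached. A general convex function need not have a subgradient at that point. We overcome this by combining the construction with perturbations in the manner of Borwein and Preiss [3].

Section 3 contains the main theorem and the examples showing its sharpness. Section 4 deals with duality, and Section 5 with linear mappings and pairs of convex sets.

## 2 Preliminaries

Let $X$ and $Y$ be real separated locally convex spaces, whose duals carry the weak* topologies. When $X$ is a Banach space, the words *interior*, *open*, *dense* and *continuous* in $X^*$ refer to the norm, and $B(p,\rho)$ is a closed ball.

Let $K\subseteq Y$ be a non-empty closed convex cone with dual cone $K^*$, and let $Y^\bullet=Y\cup\{\infty\}$, where $\infty$ is a greatest element. For $h:X\to Y^\bullet$ and $\lambda\in K^*$, the function $(\lambda h)$ equals $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}h=h^{-1}(Y)$ and $+\infty$ elsewhere. The mapping $h$ is *$K$-convex*, respectively *$K$-epi-closed*, if $\{(x,y)\in\operatorname{dom}h\times Y:y\in h(x)+K\}$ is convex, respectively closed. A set $N$ is *closed regarding* an affine subspace $H$ if $N\cap H=\operatorname{cl}(N)\cap H$.

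We write $\delta_C$, $\sigma_C$ and $N_C$ for the indicator function, the support function and the normal cone of a set $C$, and $\Box$ for the infimal convolution. For $\varepsilon\ge0$ and a proper function $\varphi$, put

$$\partial_\varepsilon\varphi(x)=\{p:\varphi^*(p)+\varphi(x)\le\langle p,x\rangle+\varepsilon\},\qquad \partial\varphi=\partial_0\varphi,\qquad R(\partial\varphi)=\bigcup_{x\in X}\partial\varphi(x).$$

We use the following classical results.

**Lemma 2.1** ([1]) *Let $X$ be a Banach space containing no isomorphic copy of $c_0$. If the sums $\sum_{k\in F}z_k$, taken over all finite $F\subseteq\mathbb N$, form a bounded set, then $\sum_kz_k$ converges. In particular $\|z_k\|\to0$.*

**Lemma 2.2** (see [16]) *Let $\varphi$ be a proper convex lower-semicontinuous function on a Banach space $X$.*

(a) *$\varphi^*$ is continuous on $\operatorname{int}\operatorname{dom}\varphi^*$. Moreover, $0\in\operatorname{int}\operatorname{dom}\varphi^*$ if and only if $\varphi\ge a\|\cdot\|-b$ for some $a>0$ and $b\in\mathbb R$, and this holds if and only if $\varphi$ has bounded sublevel sets.*

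(b) *$R(\partial\varphi)$ is dense in $\operatorname{dom}\varphi^*$.*

(c) *$\partial(\varphi+\omega)=\partial\varphi+\partial\omega$ for every continuous convex $\omega:X\to\mathbb R$.*

## 3 Conjugate and subdifferential of composed functions

We begin with the auxiliary results. The first one produces a finite set to which only short vectors can be added without noticeably raising a given function.

**Lemma 3.1** *Let $X$ be a Banach space containing no copy of $c_0$, let $\Psi:X\to\mathbb R$ be continuous with bounded sublevel sets, and let $P\subseteq X^*$ be non-empty, convex and weak\* closed with $0\notin\operatorname{int}P$. For all $\theta,\delta>0$ there are a finite set $W\subseteq X$ containing $0$ and a number $\tau>0$ such that, with $M=\max_W\Psi$,*

(i) *$\Psi(0)+\theta\le M\le\Psi(0)+2\theta$;*

(ii) *$\sigma_P(w)\le\delta$ for all $w\in W$;*

(iii) *if $\sigma_P(z)\le\tau$ and $\Psi(w+z)\le M+\tau$ for all $w\in W$, then $\|z\|\le\delta$.*

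Proof. Call a finite set $W\ni0$ *admissible* if $\Psi<\Psi(0)+2\theta$ and $\sigma_P<\delta$ on $W$. Choose $R>0$ such that $\Psi(z)>\Psi(0)+2\theta$ whenever $\|z\|\ge R$.

There is some $q\notin P$ with $\|q\|<\delta/R$. Separation gives a unit vector $u\in X$ with $\sigma_P(u)<\langle q,u\rangle<\delta/R$. By continuity, $\Psi(tu)=\Psi(0)+\theta$ for some $t\in(0,R)$. Thus $\{0,tu\}$ is admissible.

Starting from this set, replace $W$ by $W\cup(W+z)$ as long as there is a $z$ with $\|z\|>\delta$ for which the new set is admissible. If this went on forever, all finite sums of distinct terms of the resulting sequence $(z_k)$ would have norm less than $R$, contrary to Lemma 2.1. So the process stops at an admissible set $W\ni tu$, which satisfies (i) and (ii).

Choose $\tau>0$ with $M+\tau<\Psi(0)+2\theta$ and $\max_W\sigma_P+\tau<\delta$. For $z$ as in (iii), the set $W\cup(W+z)$ is admissible, because $\sigma_P$ is subadditive. Hence $\|z\|\le\delta$. □

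**Proposition 3.2** *Let $X$ be a Banach space containing no copy of $c_0$, let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower-semicontinuous, and let $p_0\in\operatorname{int}\operatorname{dom}\varphi^*$. Let $P_1\subseteq P_2\subseteq\cdots$ be weak\* closed convex subsets of $X^*$ such that, for some $\rho>0$,*

$$R(\partial\varphi)\cap B(p_0,\rho)\subseteq\bigcup_nP_n.$$

*Then $p_0\in\operatorname{int}P_n$ for some $n$.*

Proof. Subtract $p_0$ from $\varphi$, multiply by a large positive number and add a constant, transforming the sets $P_n$ accordingly. By Lemma 2.2(a) we may thus assume that $p_0=0$, $\rho=2$ and $\varphi\ge\|\cdot\|$. By Lemma 2.2(b) we may assume that all $P_n$ are non-empty. Suppose that $0\notin\operatorname{int}P_n$ for every $n$.

For a convex $2$-Lipschitz function $\omega\ge\|\cdot\|$ on $X$, put

$$V(x,\omega)=\inf_{e\in X}\{\varphi(x+e)+\omega(e)\}=\inf_{y\in X}\{\varphi(y)+\omega(y-x)\}.$$

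This is real-valued, $2$-Lipschitz in $x$ and nondecreasing in $\omega$, and $V(x,\omega)\ge\|x\|$.

*Step 1. The construction.* We choose numbers $\theta_n>0$, starting with $\theta_1=1$, and set

$$\kappa_n=\theta_n/20,\qquad\delta_n=2^{-n}\kappa_n.$$

We also choose finite sets $W_n\subseteq X$. To each string $s=(w_1,\dots,w_n)$ in $S_n=W_1\times\dots\times W_n$ we attach the point $x_s=w_1+\dots+w_n$ and a function $\omega_s$. The set $S_0$ consists of the empty string, with $x_\emptyset=0$ and $\omega_\emptyset=\|\cdot\|$. Write

$$m_n=\max_{s\in S_n}V(x_s,\omega_s).$$

Suppose that $\theta_n$ and the objects of level $n-1$ are given. The function

$$\Psi_n(z)=\max_{s\in S_{n-1}}V(x_s+z,\omega_s)$$

is continuous, has bounded sublevel sets, and satisfies $\Psi_n(0)=m_{n-1}$. Lemma 3.1, applied to $\Psi_n$, $P_n$, $\theta_n$ and $\delta_n$, gives $W_n$, $\tau_n$ and $M_n=\max_{W_n}\Psi_n$. Set

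$$\theta_{n+1}=\tfrac16\min\{\tau_n,\delta_n\}.$$

For each $t=(s,w)\in S_n$, choose $e_t\in X$ with $\varphi(x_t+e_t)+\omega_s(e_t)\le V(x_t,\omega_s)+\delta_{n+1}$, and put

$$\omega_t=\omega_s+\kappa_n\|\cdot-e_t\|.$$

Each of the sequences $(\theta_n)$, $(\kappa_n)$, $(\delta_n)$ is at least halved at every step, so each of its tails is at most twice the first term of that tail. In particular $\sum_n\kappa_n\le1$, and all $\omega_t$ are $2$-Lipschitz. By construction,

$$V(x_t,\omega_s)\le V(x_t,\omega_t)\le\varphi(x_t+e_t)+\omega_t(e_t)\le V(x_t,\omega_s)+\delta_{n+1}.\tag{3.1}$$

Together with Lemma 3.1(i), this gives

$$m_{n-1}+\theta_n\le M_n\le m_n\le M_n+\delta_{n+1}\le m_{n-1}+2\theta_n+\delta_{n+1}.$$

Hence $m_n$ and $M_n$ increase to a common finite limit $m$, and

$$\theta_{n+1}\le m-M_n\le2\sum_{j>n}\theta_j+\sum_{j>n}\delta_j\le6\theta_{n+1}\le\tau_n.\tag{3.2}$$

*Step 2. The sets $W_n$ are small.* Let $n\ge1$ and $z\in W_{n+1}$. Since $P_n\subseteq P_{n+1}$, we have $\sigma_{P_n}(z)\le\delta_{n+1}\le\tau_n$. For $s\in S_{n-1}$ and $w\in W_n$, the string $t=(s,w,z)$ satisfies $\omega_s\le\omega_t$. Therefore, by (3.2),

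$$V(x_s+w+z,\omega_s)\le V(x_t,\omega_t)\le m\le M_n+\tau_n.$$

Lemma 3.1(iii) now yields

$$\|z\|\le\delta_n\qquad\forall z\in W_{n+1}.\tag{3.3}$$

*Step 3. A maximal branch.* For an infinite sequence $(w_n)\in\prod_nW_n$, denote by $x_n$, $e_n$, $\omega_n$ the objects attached to its first $n$ terms. By (3.1) and (3.3),

$$|V(x_{n+1},\omega_{n+1})-V(x_n,\omega_n)|\le2\delta_n+\delta_{n+2}.$$

So the continuous functions $(w_j)\mapsto V(x_n,\omega_n)$ converge uniformly on the compact space $\prod_jW_j$. The maximum of their limit is $\lim_nm_n=m$. Fix a sequence for which

$$V(x_n,\omega_n)\to m.$$

By (3.3), $x_n$ converges to some $x\in X$. Using (3.1) and (3.3) again, we get for $n\ge1$

$$\begin{aligned}
V(x_{n+1},\omega_{n-1})+\kappa_n\|e_{n+1}-e_n\|&\le\varphi(x_{n+1}+e_{n+1})+\omega_n(e_{n+1})\\
&\le V(x_{n+1},\omega_n)+\delta_{n+2}\\
&\le V(x_n,\omega_{n-1})+2\delta_n+\delta_{n+1}+\delta_{n+2}\\
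&\le V(x_{n+1},\omega_{n-1})+6\delta_n.
\end{aligned}$$

Thus $\|e_{n+1}-e_n\|\le6\cdot2^{-n}$. It follows that $e_n$ converges to some $e\in X$, and that $\|e_j-e_n\|\le6$ for $j>n\ge1$.

*Step 4. The contradiction.* The function

$$\omega=\|\cdot\|+\sum_{j\ge1}\kappa_j\|\cdot-e_j\|$$

is finite, convex and $2$-Lipschitz. We have $V(x_n,\omega_{n-1})\le M_n$ and $\omega(e_n)-\omega_n(e_n)\le6\sum_{j>n}\kappa_j$. So (3.1) gives

$$\varphi(x_n+e_n)+\omega(e_n)\le M_n+\delta_{n+1}+12\kappa_{n+1}.\tag{3.4}$$

By lower-semicontinuity, $\varphi(x+e)+\omega(e)\le m$. On the other hand,

$$V(x,\omega)\ge V(x_n,\omega_n)-2\|x-x_n\|\to m.$$

Hence $e$ minimizes $\varphi(x+\cdot)+\omega$, and the minimum is $m$. Lemma 2.2(c) provides $p\in\partial\varphi(x+e)$ with $-p\in\partial\omega(e)$. Then $\|p\|\le2$, so $p\in P_n$ for some $n\ge1$. By Lemma 3.1(ii), $\langle p,w_j\rangle\le\delta_j$ for all $j>n$. Adding the two subgradient inequalities and using (3.2), we obtain

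$$\varphi(x_n+e_n)+\omega(e_n)\ge m-\langle p,x-x_n\rangle\ge M_n+\theta_{n+1}-2\delta_{n+1}.$$

Comparison with (3.4) gives

$$\theta_{n+1}\le3\delta_{n+1}+12\kappa_{n+1}\le15\kappa_{n+1}=\tfrac34\theta_{n+1},$$

which is impossible. □

**Proposition 3.3** *Let $X$ and $\varphi$ be as in Proposition 3.2 and let $Z$ be a metrizable locally convex space. Let $\Theta:X^*\times Z^*\to\mathbb R\cup\{+\infty\}$ be convex and weak\* lower-semicontinuous, and assume that $v:=\inf_{\mu\in Z^*}\Theta(\cdot,\mu)\ge\varphi^*$. If $U\subseteq\operatorname{dom}\varphi^*$ is open and $v=\varphi^*$ on $U\cap R(\partial\varphi)$, then $v=\varphi^*$ on $U$.*

Proof. Let $\Lambda_n$ be the polars of a decreasing base of balanced neighborhoods of $0$ in $Z$. They are convex and weak* compact, and they increase to $Z^*$. The sets

$$P_n=\{p\in X^*:\Theta(p,\lambda)\le n\text{ for some }\lambda\in\Lambda_n\}$$

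are convex and increase to $\operatorname{dom}v$. They are weak* closed, being projections of closed sets along compact factors.

Let $p_0\in U$. Since $U\cap R(\partial\varphi)\subseteq\operatorname{dom}v$, Proposition 3.2 shows that $p_0\in\operatorname{int}P_n$ for some $n$. The convex function $v$ never takes the value $-\infty$ and is bounded above near $p_0$, so it is continuous at $p_0$. By Lemma 2.2, $\varphi^*$ is also continuous at $p_0$ and agrees with $v$ on a dense subset of $U$. Therefore $v(p_0)=\varphi^*(p_0)$. □

From now on the data are those of [5]:

- $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower-semicontinuous;
- $g$ is $K$-increasing and $g(\infty)=+\infty$;
- $h:X\to Y^\bullet$ is proper, $K$-convex and $K$-epi-closed;
- $(h(\operatorname{dom}f)+K)\cap\operatorname{dom}g\ne\emptyset$.

Then $\varphi=f+g\circ h$ is proper and convex. It is also lower-semicontinuous if, for example, $h:X\to Y$ is continuous.

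On $X^*\times Y^*$ define

$$\Theta(p,\lambda)=g^*(\lambda)+\sup_{x\in\operatorname{dom}f\cap\operatorname{dom}h}\{\langle p,x\rangle-\langle\lambda,h(x)\rangle-f(x)\}.$$

This function is convex and weak* lower-semicontinuous. As $g$ is $K$-increasing, $\operatorname{dom}g^*\subseteq K^*$. Hence $v=\inf_\lambda\Theta(\cdot,\lambda)$ is the right-hand side of (1.3). For $x\in\operatorname{dom}\varphi$ and $\lambda\in K^*$,

$$\begin{aligned}
\Theta(p,\lambda)+\varphi(x)-\langle p,x\rangle={}&\big[g^*(\lambda)+g(h(x))-\langle\lambda,h(x)\rangle\big]\\
&+\big[(f+(\lambda h))^*(p)+(f+(\lambda h))(x)-\langle p,x\rangle\big].
\end{aligned}\tag{3.5}$$

Both brackets are nonnegative, so $v\ge\varphi^*$.

The condition $(CQ)$ of [5] requires the set

$$N=\{0\}\times\operatorname{epi}g^*+\bigcup_{\lambda\in K^*}\{(a,-\lambda,r):(a,r)\in\operatorname{epi}(f+(\lambda h))^*\}$$

to be closed regarding $X^*\times\{0\}\times\mathbb R$. We ask for this only on certain hyperplanes of that subspace:

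$(SCQ)$ $\quad N$ is closed regarding $H_x=\{(p,0,\langle p,x\rangle-\varphi(x)):p\in X^*\}$ for every $x\in\operatorname{dom}\varphi$.

Clearly $(CQ)$ implies $(SCQ)$. We can now state the main result.

**Theorem 3.4** (a) *$(SCQ)$ holds if and only if (1.2) holds at every $x\in\operatorname{dom}\varphi$, and if and only if (1.1) holds at every $p\in R(\partial\varphi)$.*

(b) *Let $X$ be a Banach space containing no copy of $c_0$, let $Y$ be metrizable and let $\varphi$ be lower-semicontinuous. If $(SCQ)$ holds, then (1.3) holds at every $p\in\operatorname{int}\operatorname{dom}\varphi^*$.*

*More precisely, for such $X$, $Y$, $\varphi$ and any open $U\subseteq\operatorname{dom}\varphi^*$, formula (1.3) holds on $U$ if and only if*

$$U\cap\partial\varphi(x)=U\cap\bigcap_{\varepsilon>0}\ \bigcup_{\lambda\in\partial_\varepsilon g(h(x))}\partial_\varepsilon(f+(\lambda h))(x)\qquad\forall x\in\operatorname{dom}\varphi.\tag{3.6}$$

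(c) *Let $X$ be a reflexive Banach space and let $\varphi$ be lower-semicontinuous. If $(SCQ)$ holds, then (1.1) holds at every $p\in\operatorname{int}\operatorname{dom}\varphi^*$.*

Proof. (a) By [5, Lemma 2.9 and Proposition 3.2], $(p,0,r)\in\operatorname{cl}N$ if and only if $\varphi^*(p)\le r$. By the definition of $N$, $(p,0,r)\in N$ if and only if $\Theta(p,\lambda)\le r$ for some $\lambda$.

Take $r=\langle p,x\rangle-\varphi(x)$. The first condition then says that $p\in\partial\varphi(x)$. By (3.5), the second says that $p$ belongs to the right-hand side of (1.2). For $p\in\partial\varphi(x)$ we have $r=\varphi^*(p)$, so the second condition is also equivalent to (1.1) at $p$.

(b) By (3.5), the intersection over $\varepsilon>0$ in (3.6) equals

$$\{p:v(p)+\varphi(x)\le\langle p,x\rangle\},$$

which is a subset of $\partial\varphi(x)$. Thus (3.6) holds if and only if $v=\varphi^*$ on $U\cap R(\partial\varphi)$. By Proposition 3.3, this is equivalent to $v=\varphi^*$ on $U$. Under $(SCQ)$, part (a) gives $v=\varphi^*$ on $R(\partial\varphi)$, and we may take $U=\operatorname{int}\operatorname{dom}\varphi^*$.

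(c) At $p\in\operatorname{int}\operatorname{dom}\varphi^*$ the function $\varphi^*$ is continuous, so it has a subgradient $x\in X^{**}=X$. Since $\varphi^{**}=\varphi$, we get $p\in\partial\varphi(x)$, and (a) applies. □

**Remark 3.5** Parts (a) and (c) are elementary. Part (a) restates the familiar link between subdifferential formulae and total duality (cf. [6]). The new assertion is (b). For sums, [2, Theorem 3.2] characterizes (1.3) on $X^*$ by a formula for $\partial_\varepsilon\varphi(x)$ that is required for all $\varepsilon\ge0$. By (3.6), under the assumptions of (b) and on $\operatorname{int}\operatorname{dom}\varphi^*$, the case $\varepsilon=0$ is enough.

**Remark 3.6** If $X$ has the Radon–Nikodým property, then (b) has a short proof that works for every $Y$. Indeed, $R(\partial\varphi)$ is then residual in $\operatorname{int}\operatorname{dom}\varphi^*$ by [8]. So each $p\in U$ is the midpoint of arbitrarily short segments with ends in $U\cap R(\partial\varphi)$, and the convexity of $v$ gives $v(p)\le\varphi^*(p)$. This argument is unavailable in $L^1[0,1]$, where the norm-attaining functionals form a set of the first category. We do not know whether the metrizability of $Y$ can be dropped from (b) in general.

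The first example shows that $(SCQ)$ is strictly weaker than $(CQ)$, and that (b) and (c) do not extend to the boundary of $\operatorname{dom}\varphi^*$.

**Example 3.7** Let $X=\mathbb R$, $Y=\mathbb R^2$, $K=\{0\}$, $f=0$ and $h(x)=(x,0)$. Let $g$ be the conjugate of the proper convex lower-semicontinuous function

$$\gamma(\alpha,\beta)=\begin{cases}\alpha\log\alpha-\alpha,&\text{if }\alpha>0\text{ and }\alpha\beta\ge1,\\+\infty,&\text{otherwise.}\end{cases}$$

Then $\varphi(x)=\exp x$ and $v(p)=\inf_\beta\gamma(p,\beta)$. So (1.1) holds on $(0,+\infty)=R(\partial\varphi)$, and $(SCQ)$ is satisfied. However, $\varphi^*(0)=0$ and $v(0)=+\infty$. □

In the next two examples $Y=X$, $K=\{0\}$, $h=\mathrm{id}_X$, $f=\delta_C$ and $g=\delta_D$, where $C$ and $D$ are closed convex sets with non-empty bounded intersection. Then $\operatorname{dom}\varphi^*=X^*$ and $v=\sigma_C\Box\sigma_D$. Formula (1.2) becomes the *strong conical hull intersection property* (strong CHIP):

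$$N_{C\cap D}(x)=N_C(x)+N_D(x)\qquad\forall x\in C\cap D.$$

**Example 3.8** Let $X$ be any Banach space containing a copy of $c_0$, and let $J:c_0\times c_0\to X$ be an isomorphic embedding. Put

$$C_0=c_0\times\{0\},\qquad D_0=\{(x,y)\in c_0\times c_0:|x_k+2^ky_k|\le1\ \ \forall k\}.$$

Then $C_0\cap D_0=B_{c_0}\times\{0\}$, where $B_{c_0}$ is the closed unit ball.

If $(a,b)\in\ell^1\times\ell^1$ is normal to this set at $(x,0)$, then $\langle a,x\rangle=\|a\|_1$. Since $x_k\to0$, the sequence $a$ has finite support. With $a'=(2^ka_k)_k$ we have

$$(a,a')\in N_{D_0}(x,0),\qquad(0,b-a')\in N_{C_0}(x,0).$$

So the pair has the strong CHIP.

Next, $\sigma_{C_0}(a,b)<+\infty$ forces $a=0$. If $(u_k)$ denotes the unit vector basis, then $D_0$ contains the lines $\mathbb R(2^ku_k,-u_k)$. Hence $\sigma_{D_0}(a,b)<+\infty$ forces $b_k=2^ka_k$ for all $k$. For $a=(2^{-k})_k$ no such $b\in\ell^1$ exists, so

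$$(\sigma_{C_0}\Box\sigma_{D_0})(a,0)=+\infty.$$

Finally let $C=JC_0$ and $D=JD_0$. Their support functions are those of $C_0$ and $D_0$ composed with $J^*$, and their normal cones are the preimages under $J^*$ of those of $C_0$ and $D_0$. As $J^*$ is onto, $(C,D)$ has the strong CHIP, while (1.3) fails at any $p$ with $J^*p=(a,0)$. □

**Example 3.9** Let $X$ be any nonreflexive Banach space. Up to isomorphism, $X=X_0\times\mathbb R\times\mathbb R$ with $X_0$ nonreflexive. By James' theorem [13], some $u\in X_0^*$ of norm one does not attain its norm. Let $B$ be a closed ball of radius one in $X_0$, centered at a point where $u$ equals $1$. Then $0<u<2$ on $B$ and $\inf_Bu=0$. Put $\gamma(\alpha,\beta)=\max\{\alpha^2/4,\exp\beta\}$ and

$$C=B\times[-5,5]\times\{0\},\qquad D=\{(x,r,t):\gamma^*(u(x),t)\le r\}.$$

Since $\gamma^*(s,0)=s^2$, we have $C\cap D=\{z\in C:k(z)\le0\}$, where $k(x,r,t)=u(x)^2-r$.

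The continuous convex function $k$ is negative somewhere on $C$. By the Lagrange multiplier rule, $N_{C\cap D}(z)$ equals $N_C(z)$ if $k(z)<0$, and $N_C(z)+\mathbb R_+\nabla k(z)$ if $k(z)=0$. In the latter case $z=(x,s^2,0)$ with $s=u(x)>0$. For $\beta=\log s^2$ we have $(2s,\beta)\in\partial\gamma^*(s,0)$. Therefore

$$\nabla k(z)=(2su,-1,\beta)+(0,0,-\beta)\in N_D(z)+N_C(z),$$

and the pair has the strong CHIP.

Let $q=(0,-1,0)$, so that $\sigma_{C\cap D}(q)=0$. Suppose that $q=q_1+q_2$ with $\sigma_C(q_1)+\sigma_D(q_2)=0$. Take $b_n\in B$ with $u(b_n)\to0$, and set $z_n=(b_n,u(b_n)^2,0)\in C\cap D$. As $\langle q,z_n\rangle\to0$, we get

$$\langle q_1,z_n\rangle\to\sigma_C(q_1),\qquad\langle q_2,z_n\rangle\to\sigma_D(q_2).$$

The second coordinates of $z_n$ tend to an interior point of $[-5,5]$, so the second component of $q_1$ is zero. The set $D$ is invariant under translations by $\ker u\times\{(0,0)\}$, so $q_2=(\alpha u,-1,\beta)$ for some $\alpha,\beta\in\mathbb R$. Then

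$$0=\lim_n\langle q_2,z_n\rangle=\sigma_D(q_2)=\gamma^{**}(\alpha,\beta)=\gamma(\alpha,\beta)>0,$$

a contradiction. Hence (1.1) fails at $q$. □

Theorem 3.4 and the last two examples give the following characterizations.

**Theorem 3.10** *Let $X$ be a Banach space. Consider all data $Y,K,f,g,h$ as above for which $Y$ is metrizable, $\varphi$ is lower-semicontinuous and (1.2) holds on $\operatorname{dom}\varphi$.*

(a) *Formula (1.3) holds on $\operatorname{int}\operatorname{dom}\varphi^*$ for all such data if and only if $X$ contains no copy of $c_0$.*

(b) *Formula (1.1) holds on $\operatorname{int}\operatorname{dom}\varphi^*$ for all such data if and only if $X$ is reflexive.*

There is a similar converse to [5, Theorem 3.8], where $f$ and $(\lambda h)$ are separated.

**Theorem 3.11** *Let $X$ be a Banach space containing no copy of $c_0$, let $Y$ be metrizable and let $\varphi$ be lower-semicontinuous. If*

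$$\partial\varphi(x)=\partial f(x)+\bigcup_{\lambda\in\partial g(h(x))}\partial(\lambda h)(x)\qquad\forall x\in\operatorname{dom}\varphi,$$

*then for every $p\in\operatorname{int}\operatorname{dom}\varphi^*$*

$$\varphi^*(p)=\inf_{\lambda\in K^*,\ \beta\in X^*}\{g^*(\lambda)+f^*(\beta)+(\lambda h)^*(p-\beta)\}.$$

Proof. Extend the expression in braces by $+\infty$ for $\lambda\notin K^*$. It is then convex and weak* lower-semicontinuous in $(p,\lambda,\beta)$, and it is at least $\Theta(p,\lambda)\ge\varphi^*(p)$.

If $p\in\partial\varphi(x)$, choose $\lambda\in\partial g(h(x))$ and $\beta\in\partial f(x)$ with $p-\beta\in\partial(\lambda h)(x)$. Adding the three Young–Fenchel equalities shows that the expression equals $\langle p,x\rangle-\varphi(x)=\varphi^*(p)$. Now apply Proposition 3.3 with $Z=Y\times X$. □

## 4 Conjugate duality

For $p\in X^*$ consider the pair of problems

$$(P_p)\quad\inf_{x\in X}\{f(x)+g(h(x))-\langle p,x\rangle\},\qquad(D_p)\quad\sup_{\lambda\in K^*}\{-g^*(\lambda)-(f+(\lambda h))^*(p)\}.$$

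Their values are $-\varphi^*(p)$ and $-v(p)$, and $(P_p)$ has a solution exactly when $p\in R(\partial\varphi)$. The next statement shows that, in our setting, a duality gap can always be detected on solvable problems.

**Theorem 4.1** *Let $X$ be a Banach space containing no copy of $c_0$, let $Y$ be metrizable, and let $\varphi$ be lower-semicontinuous with bounded sublevel sets. If there is a duality gap between $(P_0)$ and $(D_0)$, then there are $p$ of arbitrarily small norm such that $(P_p)$ has a solution and there is a duality gap between $(P_p)$ and $(D_p)$.*

*In particular, under these assumptions $(SCQ)$ implies that $(P_0)$ and $(D_0)$ have the same value, whether or not $(P_0)$ has a solution.*

Proof. By Lemma 2.2(a), all sufficiently small open balls $U$ around $0$ lie in $\operatorname{dom}\varphi^*$. If $v(0)>\varphi^*(0)$, Proposition 3.3 shows that each of them contains some $p\in R(\partial\varphi)$ with $v(p)>\varphi^*(p)$. The last assertion follows from Theorem 3.4(a). □

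## 5 Special cases

### 5.1 The case $h$ linear

Take $K=\{0\}$ and $h=A$, a linear continuous mapping with $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$. Then $\varphi$ is lower-semicontinuous and $(f+(\lambda A))^*(p)=f^*(p-A^*\lambda)$. Theorem 3.4 takes the following form.

**Theorem 5.1** *Let $X$ be a Banach space containing no copy of $c_0$ and let $Y$ be metrizable. If $\partial(f+g\circ A)(x)=\partial f(x)+A^*\partial g(Ax)$ for all $x\in\operatorname{dom}(f+g\circ A)$, then*

$$(f+g\circ A)^*(p)=\inf_{\lambda\in Y^*}\{g^*(\lambda)+f^*(p-A^*\lambda)\}\qquad\forall p\in\operatorname{int}\operatorname{dom}(f+g\circ A)^*.$$

### 5.2 The case of two convex sets

For bounded intersections we can answer, in every Banach space, the question studied in Euclidean spaces in [11].

**Theorem 5.2** *Let $X$ be a Banach space. Consider all pairs $(C,D)$ of closed convex subsets of $X$ that have the strong CHIP and a non-empty bounded intersection. The following statements are equivalent.*

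(i) *$X$ contains no copy of $c_0$.*

(ii) *$\sigma_{C\cap D}=\sigma_C\Box\sigma_D$ for every such pair.*

(iii) *For every such pair there is a $c>0$ with $\|x\|\le c\,(1+d(x,C)+d(x,D))$ for all $x\in X$.*

*Moreover, (ii) holds with the infimal convolution exact everywhere if and only if $X$ is reflexive.*

Proof. The implication (i)$\Rightarrow$(ii) follows from Theorem 5.1, and its converse from Example 3.8. In that example the points $J(2^ku_k,-u_k)\in D$ form an unbounded sequence at bounded distance from $C$. This proves (iii)$\Rightarrow$(i).

Assume (i). The sets

$$P_n=\{p_1+p_2:\|p_1\|\le n,\ \|p_2\|\le n,\ \sigma_C(p_1)+\sigma_D(p_2)\le n\}$$

are convex, weak* compact and increasing. By the strong CHIP they cover $R(\partial\delta_{C\cap D})$. Proposition 3.2 gives $n$ and $\rho>0$ with $B(0,\rho)\subseteq P_n$. Since

$$\langle p_1,x\rangle\le\sigma_C(p_1)+\|p_1\|\,d(x,C),$$

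and similarly for $p_2$ and $D$, we obtain $\rho\|x\|\le n(1+d(x,C)+d(x,D))$. This is (iii).

The last assertion follows from Theorem 3.4(c) and Example 3.9. □
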